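# ProbeIPM: Large Convex Finite Sums Cost √d Passes at High Accuracy, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware importance sampling makes stochastic gradient descent cheaper, but its cost remains polynomial in the inverse accuracy $1/\epsilon$. For a sum of $n$ black-box convex Lipschitz functions in dimension $d$, the standard route to high accuracy is a cutting-plane method, which makes $\tilde O(d)$ passes over the components. We show that importance sampling reduces this to $\tilde O(\sqrt d)$ passes, plus a number of component evaluations that is polynomial in $d$ and $\log(n/\epsilon)$. Our algorithm, ProbeIPM, weights each component by its nonlinearity, measured at a few random probe points. It needs no smoothness and no knowledge of the costs. Conversely, for every vector of evaluation costs and every $\epsilon<1/(nd)$, every randomized algorithm must pay for $\Omega(\sqrt{d/\log(20nd)})$ passes. The minimax cost at these accuracies is therefore $\tilde\Theta(\sqrt d)$ passes, provided that the $\mathrm{poly}(d,\log(n/\epsilon))$ most expensive components carry at most a fraction $1/d$ of the total cost. For equal costs, and $n$ above a large fixed polynomial in $d$ and $\log(n/\epsilon)$, the oracle complexity is $\tilde\Theta(n\sqrt d)$.

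## 1 INTRODUCTION

This paper studies the cost of solving

$$\min_{x\in\mathbb R^d,\ \|x\|\le1}\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\tag{1.1}$$

to accuracy $\epsilon$. Each $f_i$ is convex and Lipschitz, and is available only through its values and subgradients. Evaluating $f_i$ has mean cost $c_i$, so a *pass* over all components costs $C:=\sum_ic_i$. Two-stage stochastic programming is a typical example. It has few decision variables and many scenarios, each evaluation solves a subproblem of its own size, and the components are nonsmooth.

Chen et al. (2023) proposed using importance sampling (IS) to save evaluation cost. For smooth strongly convex problems, they showed that their method HeteRSGD is asymptotically optimal among IS-based stochastic gradient descent (SGD) schemes. The cost of these schemes is polynomial in $1/\epsilon$. Cutting-plane methods cost only $O(Cd\log(d/\epsilon))$, so they take over at high accuracy, and they do not sample at all. This leads to the question:

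> *At high accuracy, can sampling save anything over evaluating every component at every step, and what is the least cost that any algorithm can achieve?* (P)

The obstacle is that a component can look affine at every point visited so far and still have a kink that determines the solution. Gradient norms give no warning of such a kink. It seems that each new iterate must be checked against all components.

We avoid most of these checks by *probing*. A few samples from a log-concave distribution bound a convex function on a whole ellipsoid around the mean. A few passes therefore bound the nonlinearity of every component on that ellipsoid, and these bounds serve as sampling weights. The probes must be spread widely enough to allow long steps, yet narrowly enough that the total weight stays small. We obtain both properties from the entropic barrier of a small random subsample of the components.

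Our contributions are as follows.

1. We design ProbeIPM, which solves (1.1) with $\tilde O(\sqrt d)$ passes in expectation and $\mathrm{poly}(d,\log(n/\epsilon))$ further evaluations (Theorem 4.1).
2. We prove that for every cost vector and $\epsilon<1/(nd)$, every randomized algorithm has cost $\tilde\Omega(\sqrt d\,C)$, even for smooth components (Theorem 4.2). This answers (P) up to logarithms when no small group of components dominates the cost (Corollary 4.3).
3. We extend the upper bound to constrained problems, to the maximum of convex functions, and to decomposable submodular minimization.

**Related Work** Mohri et al. (2026) give finite-time guarantees for cost-aware SGD, and a lower bound for the regime $n\gtrsim\epsilon^{-2}$. Dimension-free bounds for equal costs (Woodworth and Srebro, 2016; Allen-Zhu, 2017) are polynomial in $1/\epsilon$ or in a condition number.

At high accuracy, the best earlier bound we know for (1.1) is $\tilde O(d)$ passes, by cutting planes (Nemirovski and Yudin, 1983; Vaidya, 1996; Lee et al., 2015). Improvements have required structure. Dong et al. (2022) use $\tilde O(\sum_id_i)$ evaluations when $f_i$ depends on $d_i$ coordinates, which is again $\tilde O(nd)$ in general. Jambulapati et al. (2023) sparsify sums of norms. Lee and Sidford (2014) solve explicitly given linear programs in $\tilde O(\sqrt d)$ iterations.

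Our algorithm combines several known ideas. It uses the entropic barrier (Bubeck and Eldan, 2015), whose derivatives can be estimated by sampling (Abernethy and Hazan, 2016; Badenbroek and de Klerk, 2022). It follows a central path with a nonsmooth term, as in Tran-Dinh et al. (2014). Its local model combines control variates (Johnson and Zhang, 2013) with sensitivity sampling (Langberg and Schulman, 2010). The principle that a uniform subsample controls the remaining terms goes back to Clarkson (1995) and Cohen et al. (2015). The new step is to bound the sensitivities of arbitrary black-box convex functions with a logarithmic number of probes.

The lower bound assigns the links of a chain to random components, as Carmon et al. (2021) do for the maximal loss. It hides the links behind a wall, an idea introduced by Bubeck et al. (2019) for parallel optimization.

**Organization** Section 2 develops the sampling weights, and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, and Section 5 extends the upper bound. Section 6 concludes. All proofs are in the appendices.

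## 2 IS AT HIGH ACCURACY

**Notations** We write $\mathbb B$ for the Euclidean unit ball in $\mathbb R^d$, and $\|v\|_H=(v^THv)^{1/2}$. For an ellipsoid $\mathcal E$, its dilation by two about its center is $2\mathcal E$. Throughout, $\epsilon\in(0,1/2]$, $m=d+1$ and $\lambda=\log(2nd/\epsilon)$. A tilde hides powers of $\lambda$. The sum of the $\min(P,n)$ largest costs is $C_P$.

**Assumption 2.1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. An evaluation at $x$ returns $f_i(x)$ and an arbitrary subgradient $\nabla f_i(x)$.*

**Assumption 2.2.** *Each evaluation of $f_i$ incurs a fresh nonnegative cost with mean $c_i\in(0,\infty)$, whose law depends only on $i$. Costs add, and other computation is free.*

Fix an anchor point $x$. The linearizations of all components at $x$ can be summed in one pass, so only the remainders

$$D_i(y):=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\tag{2.1}$$

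need to be sampled. They are convex and nonnegative. Our first proposition bounds them on an ellipsoid.

**Proposition 2.3 (Probing).** *Let $\pi$ be a log-concave distribution on $\mathbb R^m$ with mean $b$ and covariance $\Sigma\succ0$. Let $\mathcal A$ be a compact subset of $\{w:\|w-b\|_{\Sigma^{-1}}\le1/10\}$. If $Y_1,\dots,Y_\ell$ are independent samples from $\pi$, then every convex $D:\mathbb R^m\to\mathbb R$ satisfies*

$$\mathbb P\Big(\max_{l}D(Y_l)<\max_{\mathcal A}D\Big)\le(3/4)^\ell .$$

Such bounds give an importance sampler that is accurate at all points of an ellipsoid at once.

**Proposition 2.4 (Reweighting).** *Let $\mathcal E\subset\mathbb R^m$ be an ellipsoid, $t>0$ and $\eta,\delta\in(0,1)$. Consider at most $n$ convex functions with $0\le tD_i\le\tau_i$ on $2\mathcal E$. Set*

$$Z=\sum_i\min(1,\tau_i),\qquad M=\frac{8(1+Z)}{\eta^2}\Big(m\log\big(1+\tfrac{4n}\eta\big)+\log\tfrac2\delta\Big),\qquad q_i=\min(1,M\tau_i).\tag{2.2}$$

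*Include each $i$ in a set $I$ independently with probability $q_i$. Then $\mathbb E|I|\le MZ$, and with probability at least $1-\delta$,*

$$\sup_{\mathcal E}\ t\,\Big|\sum_{i\in I}\frac{D_i}{q_i}-\sum_iD_i\Big|\le\eta .$$

The sample is small only if $Z$ is small. For $R\ge1$, define the Jensen gap

$$\Gamma_i(y,y'):=f_i(y)+Rf_i(y')-(1+R)f_i\Big(\frac{y+Ry'}{1+R}\Big)\ge0 .$$

If the anchor is $x=(y+Ry')/(1+R)$, then

$$D_i(y)\le D_i(y)+RD_i(y')=\Gamma_i(y,y').\tag{2.3}$$

It is enough to control these gaps on a uniform subsample.

**Proposition 2.5 (Subsampling).** *Suppose Assumption 2.1 holds, and fix $t>0$, $p\in(0,1]$ and $\delta\in(0,1)$. Let $S$ contain each index independently with probability $p$. With probability at least $1-\delta$, for all $y,y'\in\mathbb B$,*

$$\sum_{i=1}^n\min\big(1,t\Gamma_i(y,y')\big)\le\frac2p\Big(t\sum_{i\in S}\Gamma_i(y,y')+2d\log(1+8nRt)+\log\tfrac1\delta+2\Big).$$

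The bound is uniform in $y$ and $y'$, so the probes may depend on $S$.

## 3 THE ProbeIPM ALGORITHM

After one pass at the origin, we may subtract constants and assume $f_i(0)=0$. Draw $S$ as in Proposition 2.5, and set

$$g=\sum_{i\in S}f_i,\qquad h=\sum_{i\notin S}f_i,\qquad K=\{(y,s)\in\mathbb R^m:\ y\in\mathbb B,\ g(y)\le s\le3n\}.$$

Problem (1.1) is equivalent to minimizing $\psi(y,s):=s+h(y)$ over $K$. Testing membership in $K$ requires only the components in $S$. We regard a function of $y$ also as a function of $w=(y,s)$.

**The path:** Let $\pi_\theta$ be the distribution on $K$ with density proportional to $e^{\langle\theta,w\rangle}$. Put $\Lambda(\theta)=\log\int_Ke^{\langle\theta,w\rangle}dw$. The entropic barrier $\Phi$ is the convex conjugate of $\Lambda$. We track the minimizer $z_t$ of

$$F_t:=t\psi+\Phi$$

as $t$ grows. The barrier is built from $S$ alone, but the objective contains every component.

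**The local model:** The algorithm keeps a point $z=(x,s_0)$, a vector $\theta\approx\nabla\Phi(z)$ and a matrix $H\approx\nabla^2\Phi(z)$. On the ellipsoid $\mathcal E=\{w:\|w-z\|_H\le r\}$, it replaces $F_t-\Phi(z)$ by the convex function

$$\tilde F(w)=t\Big(s+h(x)+\langle\nabla h(x),y-x\rangle+\sum_{i\in I}\frac{D_i(y)}{q_i}\Big)+\langle\theta,w-z\rangle+\frac12\|w-z\|_H^2,\tag{3.1}$$

where $\nabla h(x)=\sum_{i\notin S}\nabla f_i(x)$.

**The parameters:** Let $r$ be a small absolute constant and $\kappa$ a large one. Put

$$t_k=\frac{r^4}{n}\Big(1+\frac{r^2}{\sqrt m}\Big)^{k-1},$$

and let $J$ be the first index with $t_J\ge3m/(n\epsilon)$. Then $J=O(\sqrt d\,\lambda)$. Set

$$\ell=\lceil4\log(100nJ)\rceil,\qquad N=\lceil\kappa m^2J\rceil,\qquad \delta=\frac1{100J}.$$

Appendix B specifies two integers $Q,P\le(2d\lambda)^{O(1)}$, which depend only on $n,d,\epsilon$.

---

**Algorithm 1** ProbeIPM

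1. Draw $S$ with $p=1/Q$. Set $\theta=0$, and let $z$ be the mean of $N$ samples from $\pi_0$.
2. **for** $t=t_1,\dots,t_J$ **do**
3. &emsp;Draw $N$ samples from $\pi_\theta$, with empirical mean $\hat b$ and covariance $\hat\Sigma$.
4. &emsp;Draw $\ell$ further samples $Y_l=(y_l,s_l)$ from $\pi_\theta$.
5. &emsp;Set $H=\hat\Sigma^{-1}$ and $\theta\leftarrow\theta+H(z-\hat b)$.
6. &emsp;Evaluate all components at $x,y_1,\dots,y_\ell$, and set $\tau_i=t\max_lD_i(y_l)$.
7. &emsp;Draw $I$ from the indices outside $S$ according to (2.2), with $\eta=r^3$.
8. &emsp;Replace $z$ by an $r^3$-minimizer of (3.1) over $\mathcal E$, using $O(d\lambda)$ cutting-plane steps.
9. **end for**
10. Return the first $d$ coordinates of $z$.

---

Sampling from $\pi_\theta$ is done approximately, with membership tests for $K$. The algorithm stops and returns $0$ if it needs more than $Q$ such tests in total, if $\hat\Sigma$ is singular, or if $|I|>P$.

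## 4 COMPLEXITY ANALYSIS

### 4.1 Upper Bound

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. With probability at least $0.9$, Algorithm 1 returns $\hat x\in\mathbb B$ with $f(\hat x)\le\min_{\mathbb B}f+\epsilon$. Its expected cost is*

$$O\Big(\lambda^2\big(\sqrt d\;C+d^{3/2}\,C_P\big)\Big),\tag{4.1}$$

*where $P\le(2d\lambda)^{a}$ for an absolute constant $a$.*

The algorithm never reads the costs, so (4.1) holds for all cost vectors simultaneously. Its second term is at most the cost of $(2d\lambda)^{O(1)}$ evaluations of the most expensive component.

The proof, in Appendix B, uses the barrier in two ways. First, the covariance of $\pi_\theta$ is an inverse Hessian of $\Phi$. The region certified by the probes is therefore a region in which an interior-point step can be taken. Second, the probes lie in $K$, while $z$ is close to the graph of $g$. This keeps the Jensen gaps of $g$ small, and Proposition 2.5 transfers the bound to all components.

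### 4.2 Lower Bound

**Theorem 4.2.** *Fix any $n,d\ge1$, any costs satisfying Assumption 2.2, and $\epsilon<1/(nd)$. Suppose a randomized algorithm returns an $\epsilon$-minimizer of (1.1) with probability at least $2/3$ on every instance satisfying Assumption 2.1. Then its expected cost on some instance is at least*

$$c_0\,C\sqrt{\frac d{\log(20nd)}},$$

*where $c_0>0$ is an absolute constant. This remains true if the instances are restricted to components with $nd$-Lipschitz gradients.*

The algorithm may choose components and query points in $\mathbb R^d$ with full adaptivity. The hard instance, given in Appendix C, is a chain of about $\sqrt{d/\log(nd)}$ links. Each link belongs to one component, drawn with probability proportional to its cost. A wall shared by the components hides each link until the preceding one has been found. Each link then requires a new search, which costs a constant fraction of a pass.

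### 4.3 Comparison with Existing Methods

The two theorems immediately give the following.

**Corollary 4.3.** *Suppose Assumptions 2.1 and 2.2 hold, $\epsilon<1/(nd)$ and $C_P\le C/d$. The minimax expected cost of solving (1.1) with probability $2/3$ is*

$$\Omega\big(\lambda^{-1/2}\sqrt d\;C\big)\qquad\text{and}\qquad O\big(\lambda^2\sqrt d\;C\big).$$

*In particular, for unit costs and $n\ge dP$, it is $\tilde\Theta(n\sqrt d)$.*

In this regime ProbeIPM improves the cutting-plane bound by a factor $\tilde\Theta(\sqrt d)$. The guarantee for cost-aware SGD is of order $(\frac1n\sum_i\sqrt{c_i})^2/\epsilon^2$ (Mohri et al., 2026), which here exceeds $d^2C$.

The costs also enter differently. The advantage of HeteRSGD comes from visiting expensive components less often. In the regime of Corollary 4.3, adapting to the costs gains at most logarithmic factors in the worst case.

Some condition on the costs is necessary. A single convex Lipschitz function already needs $\Omega(d)$ evaluations at sufficiently high accuracy (Braun et al., 2017). Hence $\tilde O(\sqrt d\,C)$ is impossible when one component carries most of the cost.

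## 5 EXTENSION

Since Theorem 4.1 needs no smoothness, it applies to exact penalties. Proofs for this section are in Appendix D.

**Corollary 5.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\mathcal X\subseteq\mathbb B$ be a known nonempty closed convex set. Both $\min_{\mathcal X}f$ and $\min_{\mathcal X}\max_if_i$ can be solved to accuracy $\epsilon$ with probability $0.9$ at expected cost (4.1), for some $P\le(2d\lambda)^{O(1)}$.*

**Corollary 5.2.** *Let $G_1,\dots,G_n$ be integer-valued submodular functions on the subsets of $\{1,\dots,d\}$, with $G_i(\emptyset)=0$ and $|G_i|\le U$, where $U\ge2$. A minimizer of $\sum_iG_i$ can be found with probability $0.9$ using, in expectation,*

$$O\big(nd^{3/2}\log^2(2ndU)\big)+\big(2d\log(2ndU)\big)^{O(1)}$$

*evaluations of individual functions $G_i$.*

Applying the weakly polynomial method of Lee et al. (2015) to the sum takes $nd^2$ such evaluations, up to logarithms.

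## 6 CONCLUSION

For large convex Lipschitz finite sums whose cost is not concentrated on a few components, high accuracy costs $\sqrt d$ passes up to logarithms. The saving over cutting planes comes from sampling components according to their nonlinearity.

The exponent $a$ in Theorem 4.1 is large, and we have not optimized it. We make no claim about practical performance. The minimax cost remains open when $n$ is a small power of $d$, and when a small group of components carries much of the cost.

## References

Abernethy, J. and Hazan, E. (2016). Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*.

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Badenbroek, R. and de Klerk, E. (2022). Complexity analysis of a sampling-based interior point method for convex optimization. *Mathematics of Operations Research*.

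Braun, G., Guzmán, C., and Pokutta, S. (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*.

Chen, Z., Lu, J., Qian, H., Wang, X., and Yin, W. (2023). HeteRSGD: Tackling heterogeneous sampling costs via optimal reweighted stochastic gradient descent. *AISTATS*.

Chewi, S. (2023). The entropic barrier is $n$-self-concordant. *Geometric Aspects of Functional Analysis*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*.

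Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. (2023). Sparsifying sums of norms. *FOCS*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.

Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.

Lee, Y. T., Sidford, A., and Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.

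Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. (2026). Cost-aware learning. *arXiv:2604.28020*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

Tran-Dinh, Q., Kyrillidis, A., and Cevher, V. (2014). An inexact proximal path-following algorithm for constrained convex minimization. *SIAM Journal on Optimization*.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

# Supplementary Materials

## A PROOFS FOR RESULTS IN SECTION 2

We use the following fact (Lovász and Vempala, 2007, Section 5).

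**Fact A.1.** *A real log-concave random variable $\xi$ with mean $0$ and variance $1$ satisfies $\mathbb P(\xi\ge0)\ge1/e$. Its density is at most $1$, and $\mathbb E\xi^4=O(1)$.*

*Proof of Proposition 2.3.* Let $w$ maximize $D$ over $\mathcal A$, and take $v\in\partial D(w)$. Then $D(Y)\ge D(w)$ whenever $\langle v,Y-w\rangle\ge0$. If $v=0$, this always holds. Otherwise Fact A.1 applies to $\xi=\langle v,Y-b\rangle/\|v\|_\Sigma$. Since $\langle v,w-b\rangle\le\|v\|_\Sigma/10$,

$$\mathbb P\big(D(Y)\ge D(w)\big)\ge\mathbb P(\xi\ge1/10)\ge1/e-1/10>1/4 .$$

Independence completes the proof. □

*Proof of Proposition 2.4.* Since $M\ge1$, we have $q_i\le M\min(1,\tau_i)$, so $\mathbb E|I|\le MZ$.

Indices with $q_i\in\{0,1\}$ contribute no error on $\mathcal E$. Every other index has $\tau_i<1$ and $\tau_i/q_i=1/M$. At a fixed $w\in\mathcal E$, the errors $(\mathbf 1_{i\in I}/q_i-1)\,tD_i(w)$ are independent and centered. They are bounded by $1/M$, and their variances sum to at most $Z/M$. By Bernstein's inequality, their sum exceeds $\eta/2$ in absolute value with probability at most

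$$2\exp\Big(-\frac{M\eta^2}{8(1+Z)}\Big)=\delta\,(1+4n/\eta)^{-m}.$$

Now use the norm in which $\mathcal E$ is a unit ball. A convex function with values in $[0,\tau_i]$ on $2\mathcal E$ is $\tau_i$-Lipschitz on $\mathcal E$. Each error term is thus $1$-Lipschitz, and their sum is $n$-Lipschitz. A union bound over an $\eta/(2n)$-net of $\mathcal E$, of size at most $(1+4n/\eta)^m$, proves the claim. □

*Proof of Proposition 2.5.* Fix $y,y'$ and put $a_i=\min(1,t\Gamma_i(y,y'))$. Since $1-e^{-a_i}\ge a_i/2$,

$$\mathbb E\exp\Big(-\sum_{i\in S}a_i\Big)\le\exp\Big(-\frac p2\sum_ia_i\Big).$$

By Markov's inequality, $\frac p2\sum_ia_i\le\sum_{i\in S}a_i+u$ except with probability $e^{-u}$.

Take a $1/(4nRt)$-net of $\mathbb B$ of size at most $(1+8nRt)^d$. Apply the last bound to all pairs of net points, with $u=2d\log(1+8nRt)+\log(1/\delta)$. Each $\Gamma_i$ is $2$-Lipschitz in $y$ and $2R$-Lipschitz in $y'$. Moving to the nearest net points therefore changes each of the two sums by at most $1$. Finally, $a_i\le t\Gamma_i$. □

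## B PROOF FOR THEOREM 4.1

### B.1 Results from the Literature

Write $\|v\|_z=\|v\|_{\nabla^2\Phi(z)}$, with dual norm $\|\cdot\|_z^*$.

**Fact B.1** (Bubeck and Eldan, 2015; Chewi, 2023). *For a convex body $K\subset\mathbb R^m$, the mean and covariance of $\pi_\theta$ are $\nabla\Lambda(\theta)$ and $\nabla^2\Lambda(\theta)$. The maps $\nabla\Lambda$ and $\nabla\Phi$ are mutually inverse. Both $\Lambda$ and $\Phi$ are standard self-concordant, and $\Phi$ is a barrier for $K$ with $\|\nabla\Phi(z)\|_z^*\le\sqrt m$.*

**Fact B.2** (Nesterov, 2018, Chapter 5). *Let $z\in\operatorname{int}K$ and $\varrho=\|w-z\|_z$.*

*(i) If $\varrho\le1$, then $w\in K$. If $w\in K$, then $\langle\nabla\Phi(z),w-z\rangle\le m$. If $w\in K$ and $z$ minimizes $\Phi$, then $\varrho\le3m$.*

*(ii) For $w\in\operatorname{int}K$,*

$$\Phi(w)-\Phi(z)-\langle\nabla\Phi(z),w-z\rangle\ge\varrho-\log(1+\varrho),\qquad\langle\nabla\Phi(w)-\nabla\Phi(z),w-z\rangle\ge\frac{\varrho^2}{1+\varrho}.$$

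*(iii) If $\varrho\le1/2$, the Hessians at $w$ and $z$ agree within a factor $1+O(\varrho)$. The linear expansion of $\nabla\Phi$ at $z$ has error $O(\varrho^2)$ in the dual norm, and the quadratic expansion of $\Phi$ has error $O(\varrho^3)$. The same holds for $\Lambda$ in its own local norms.*

**Fact B.3** (Lovász and Vempala, 2006). *Suppose a convex body $K\subset\mathbb R^m$ contains a known unit ball and has diameter at most $\rho$. One can sample from $\pi_\theta$ within total variation distance $\delta'$ using a number of membership tests polynomial in $m$, $\log(\rho(2+\|\theta\|))$ and $1/\delta'$.*

**Fact B.4** (Vaidya, 1996). *A convex function with oscillation at most $V\ge2\eta$ on a known ellipsoid in $\mathbb R^m$ can be minimized there to accuracy $\eta$ with $O(m\log(mV/\eta))$ evaluations of its value and subgradient.*

Since $|g|,|h|\le n$ on $\mathbb B$, our body $K$ contains the unit ball centered at $(0,2n)$ and has diameter at most $6n$. The oscillation of $\psi$ on $K$ is also at most $6n$.

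In this appendix, the constants in expressions of the form $O(r^j)$ do not depend on $r$. We first fix $r$ small enough, and then $\kappa$ large enough.

### B.2 The Central Path

Let $f^*=\min_{\mathbb B}f$, so that $\min_K\psi=nf^*$. The slack $\Delta(y,s)=s-g(y)$ is concave and nonnegative on $K$, and $\psi=nf+\Delta$.

**Lemma B.5.** *For every $t>0$:*

*(i) $\psi(z_t)-nf^*\le m/t$ and $\Delta(z_t)\le m/t$.*

*(ii) $F_t(w)-F_t(z_t)\ge\varrho-\log(1+\varrho)$, where $\varrho=\|w-z_t\|_{z_t}$.*

*(iii) If $t'=(1+r^2/\sqrt m)\,t$, then $\|z_{t'}-z_t\|_{z_t}\le2r^2$.*

*Proof.* Optimality gives $-\nabla\Phi(z_t)/t\in\partial\psi(z_t)$. Hence for $w\in K$,

$$\psi(z_t)-\psi(w)\le\langle\nabla\Phi(z_t),w-z_t\rangle/t\le m/t .$$

Together with $\psi=nf+\Delta$, this proves (i). The first inequality in this display and Fact B.2(ii) give (ii).

For (iii), put $v=z_{t'}-z_t$ and $\varrho=\|v\|_{z_t}$. Monotonicity of $\partial\psi$ gives $\langle\nabla\Phi(z_{t'}),v\rangle\le(t'/t)\langle\nabla\Phi(z_t),v\rangle$. Therefore

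$$\frac{\varrho^2}{1+\varrho}\le\langle\nabla\Phi(z_{t'})-\nabla\Phi(z_t),v\rangle\le\frac{r^2}{\sqrt m}\langle\nabla\Phi(z_t),v\rangle\le r^2\varrho ,$$

which yields $\varrho\le2r^2$. □

### B.3 One Iteration

For now, suppose that the samples from $\pi_\theta$ are exact, and ignore the limit $Q$ on membership tests. Set $R=20\sqrt{mJ\ell}$. With probability at least $0.99$, the set $S$ satisfies Proposition 2.5 for all of $t_1,\dots,t_J$. Fix such an $S$. Define

$$\bar Z=\frac{2\ell}p\Big(2(1+R)m+2d\log(1+8nRt_J)+\log\tfrac1\delta+2\Big),\qquad P=\lceil\bar M\bar Z/\delta\rceil,\tag{B.1}$$

where $\bar M$ is the value of $M$ in (2.2) for $Z=\bar Z$ and $\eta=r^3$.

The invariant at the start of the iteration with parameter $t$ is

$$z\in\operatorname{int}K,\qquad\|z-z_t\|_z\le r/2,\qquad\|\theta-\nabla\Phi(z)\|_z^*\le2r.\tag{B.2}$$

**Lemma B.6.** *Suppose (B.2) holds. With conditional probability at least $1-5\delta$, the iteration completes, its result $(z^+,\theta^+)$ satisfies (B.2) for the next value of $t$, and $\psi(z^+)-nf^*\le3m/t$.*

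*Proof.* **Step 1: estimating the barrier.** Let $b$ and $\Sigma$ be the mean and covariance of $\pi_\theta$, and put $\theta^\circ=\nabla\Phi(z)$. We have $\nabla\Lambda(\theta^\circ)=z$ and $\nabla^2\Lambda(\theta^\circ)=\nabla^2\Phi(z)^{-1}$. By Fact B.2(iii) for $\Lambda$, the matrices $\Sigma^{-1}$ and $\nabla^2\Phi(z)$ agree within a factor $1+O(r)$, and

$$\big\|b-z-\nabla^2\Phi(z)^{-1}(\theta-\theta^\circ)\big\|_z=O(r^2).\tag{B.3}$$

In particular, $\|b-z\|_z=O(r)$.

By Fact A.1, a sample $Y\sim\pi_\theta$ has $\mathbb E\|Y-b\|_{\Sigma^{-1}}^4=O(m^2)$. For large $\kappa$, Chebyshev's inequality then gives, except with probability $\delta$,

$$\|\hat b-b\|_{\Sigma^{-1}}\le r^2,\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}\|\le r^2 .$$

So $H$ agrees with $\nabla^2\Phi(z)$ within a factor $1+O(r)$. Substituting (B.3) into $\theta^+=\theta+H(z-\hat b)$ gives

$$\|\theta^+-\nabla\Phi(z)\|_z^*=O(r^2).\tag{B.4}$$

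For small $r$, we also obtain $z_t\in\mathcal E\subset\operatorname{int}K$ and $2\mathcal E\subset\{w:\|w-b\|_{\Sigma^{-1}}\le1/10\}$.

**Step 2: the weights are valid.** Choose the subgradients at the anchor $x$ before the probes are drawn; the order of these operations does not affect the algorithm. Apply Proposition 2.3 to each $D_i$ with $\mathcal A=2\mathcal E$. Except with probability $n(3/4)^\ell\le\delta$, we have $0\le tD_i\le\tau_i$ on $2\mathcal E$ for every $i$.

**Step 3: the total weight is small.** By Step 1, $\mathbb E\|Y_l-z\|_z^2\le4m$. Except with probability $4m\ell/R^2=\delta$, all probes satisfy $\|Y_l-z\|_z\le R$. Fact B.2(i) then gives

$$Y_l'=(y_l',s_l'):=z-(Y_l-z)/R\in K,\qquad z=\frac{Y_l+RY_l'}{1+R}.$$

Since $g(y_l)\le s_l$ and $g(y_l')\le s_l'$,

$$\sum_{i\in S}\Gamma_i(y_l,y_l')\le s_l+Rs_l'-(1+R)g(x)=(1+R)\Delta(z).$$

By (B.2), $\|z-z_t\|_{z_t}\le1$, so $2z_t-z\in K$. Concavity and nonnegativity of $\Delta$ give $\Delta(z)\le2\Delta(z_t)\le2m/t$. Now (2.3) and Proposition 2.5 yield

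$$Z\le\sum_{l=1}^\ell\sum_{i=1}^n\min\big(1,t\Gamma_i(y_l,y_l')\big)\le\bar Z .$$

By Markov's inequality, $|I|\le P$ except with probability $\delta$.

**Step 4: the model is accurate.** Except with probability $\delta$, Proposition 2.4 bounds the sampling error in (3.1) by $r^3$ throughout $\mathcal E$. Combining this with Step 1 and Fact B.2(iii),

$$\sup_{\mathcal E}\big|\tilde F-(F_t-\Phi(z))\big|=O(r^3).$$

The oscillation of $\tilde F$ on $\mathcal E$ is thus $O(nt+\sqrt m)=O(m/\epsilon)$. By Fact B.4, $O(d\lambda)$ steps suffice in line 8. Since $z_t\in\mathcal E$, we get $F_t(z^+)-F_t(z_t)=O(r^3)$. Lemma B.5(ii) then gives

$$\|z^+-z_t\|_{z_t}=O(r^{3/2}).\tag{B.5}$$

**Step 5: the invariant.** Let $t'$ be the next value of $t$. By (B.5), Lemma B.5(iii) and Fact B.2(iii), $\|z^+-z_{t'}\|_{z^+}=O(r^{3/2})\le r/2$. Since $\|z^+-z\|_z\le r+O(r^2)$, (B.4) gives

$$\|\theta^+-\nabla\Phi(z^+)\|_{z^+}^*\le r+O(r^2)\le2r .$$

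Finally, convexity of $\Phi$ gives

$$t\big(\psi(z^+)-\psi(z_t)\big)\le O(r^3)+\Phi(z_t)-\Phi(z^+)\le1+\sqrt m\,\|z^+-z_t\|_{z_t}\le2m .$$

Lemma B.5(i) completes the proof. □

### B.4 Completing the Proof

**Initialization.** The centroid $z_0$ of $K$ minimizes $\Phi$. As in Step 1, the initial point satisfies $\|z-z_0\|_{z_0}\le r^2$ except with probability $\delta$. Hence $\|\nabla\Phi(z)\|_z^*=O(r^2)$. Moreover, $\Phi(z_{t_1})-\Phi(z_0)\le6nt_1=6r^4$, so $\|z_{t_1}-z_0\|_{z_0}=O(r^2)$ by Fact B.2(ii). Thus (B.2) holds with $\theta=0$.

**Approximate sampling and the choice of $Q$.** Since $K$ contains a unit ball, Fact B.2(i) gives $\nabla^2\Phi(z_0)\preceq9m^2\,\mathrm{Id}$. On a successful run, each move of $z$ multiplies the Hessian by at most $4$. Also, (B.2) gives $\|\theta\|_z^*\le\sqrt m+1$. Therefore

$$\|\theta\|\le3m(\sqrt m+1)\,2^{J+1}.$$

The algorithm draws at most $(J+1)(N+\ell)$ samples. Use Fact B.3 with $\delta'=1/(100(J+1)(N+\ell))$, and let $Q$ be the resulting bound on the total number of membership tests. Then $Q\le(2d\lambda)^{O(1)}$. This bound depends on neither $S$ nor $p$, so we may set $p=1/Q$. Since $nt_J\le6m/\epsilon$, (B.1) gives $P\le(2d\lambda)^{O(1)}$.

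**Success probability.** Couple the approximate samples with exact ones. The coupling, the choice of $S$, the initialization and the $J$ iterations fail with total probability at most $0.01+0.01+\delta+5J\delta\le0.08$. On success, Lemma B.6 gives

$$n\big(f(\hat x)-f^*\big)\le\psi(z^+)-nf^*\le3m/t_J\le n\epsilon .$$

**Cost.** The initial pass and line 6 have expected cost at most $(1+J(1+\ell))C=O(\sqrt d\,\lambda^2C)$. The membership tests evaluate each component in $S$ at most $Q$ times, at expected cost at most $pQC=C$. Line 8 evaluates at most $P$ distinct components $O(d\lambda)$ times in each iteration. Its expected cost is $O(Jd\lambda C_P)=O(d^{3/2}\lambda^2C_P)$. Because of the stopping rules, these bounds also cover unsuccessful runs. □

## C PROOF FOR THEOREM 4.2

We charge exactly $c_i$ for each evaluation of $f_i$, which does not change the expected cost. The realized costs carry no information about the instance, so we treat them as part of the algorithm's random seed. Let

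$$T=\Big\lfloor\sqrt{\frac d{36\log(20nd)}}\Big\rfloor .$$

If $T\le1$, it suffices to prove a lower bound of $C/500$. Choose an index with probability proportional to its cost. Let that component be $\pm x_1$ with a random sign, and let the others be zero. An algorithm with expected cost at most $C/500$ spends more than $C/50$ with probability at most $0.1$. Within that budget, it finds the index with probability at most $0.02$. If it does not find the index, its error is at least $1/n$ with conditional probability at least $1/2$. It therefore succeeds with probability at most $0.62<2/3$.

From now on, $T\ge2$.

### C.1 The Instance

Let $A=\{i:c_i\ge C/(2n)\}$ and $C_A=\sum_{i\in A}c_i\ge C/2$. Components outside $A$ are zero. Draw a uniformly random orthonormal system $e_1,\dots,e_T$ in $\mathbb R^d$. Independently, draw i.i.d. *owners* $o_1,\dots,o_{T-1}\in A$ with $\mathbb P(o_j=i)=c_i/C_A$.

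Put $\gamma=4/(9T^2)$. Define the *walls* $W_k$ and the *links* $L_j$ by

$$\mathcal U_k=\{u:\ \|u\|\le3T,\ \langle u,e_j\rangle\le1\text{ for }j\le k\},$$

$$W_k(x)=\gamma\max\Big(1,\max_{u\in\mathcal U_k}\langle u,x\rangle\Big),\qquad L_j(x)=\langle e_j-e_{j+1},x\rangle .$$

For $i\in A$ and $1\le k\le T$, let

$$\varphi_i^k(x)=-\frac{\langle e_1,x\rangle}{2|A|}+\sum_{j=1}^{T-1}\max\big(W_k(x),\ \mathbf 1\{j<k,\ o_j=i\}\,L_j(x)\big).$$

This function depends only on $e_1,\dots,e_k$ and $o_1,\dots,o_{k-1}$. Since $W_k$ is $2/3$-Lipschitz, $\varphi_i^k$ is convex and $2T$-Lipschitz. Write $W=W_T$ and $\varphi_i=\varphi_i^T$.

With $\sigma=1/(32nT^3)$, define the scaled Moreau envelopes

$$f_i^k(x)=\frac1{2T}\min_y\Big(\varphi_i^k(y)+\frac{\|y-x\|^2}{2\sigma}\Big),\qquad f_i=f_i^T .$$

By standard properties of the envelope, $f_i$ is convex and $1$-Lipschitz, and its gradient is Lipschitz with constant $16nT^2\le nd$. The minimizing $y$ satisfies $\|y-x\|\le2T\sigma$, and

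$$\varphi_i-2T^2\sigma\le2Tf_i\le\varphi_i .\tag{C.1}$$

### C.2 An Idealized Run

Suppose the expected cost is at most $B/10$ on every instance, where $B=TC/100$. Stop the algorithm before its cost exceeds $B$. By Markov's inequality, this interrupts it with probability at most $0.1$. The stopped algorithm makes at most $nT/50$ queries to components in $A$.

We also run the stopped algorithm against an idealized oracle. This oracle has a state $k$, initially $1$. On a query $(i,x)$ with $i\in A$, it moves to $k'=k+1$ if $k<T$ and $o_k=i$, and otherwise keeps $k'=k$. It then answers according to $f_i^{k'}$.

**Lemma C.1.** *The idealized run reaches state $T$ with probability at most $0.11$.*

*Proof.* Let $\zeta_k$ be the cost spent in state $k$, with $\zeta_k=\infty$ if the run never gets past that state. Condition on the seed, all vectors $e_j$, and $o_1,\dots,o_{k-1}$. Until $o_k$ is hit, the indices queried in state $k$ form a fixed sequence. So the conditional probability of $\zeta_k\le s$ is at most $s/C_A$. It follows that the conditional expectation of $e^{-25\zeta_k/C_A}$ is at most $1/25$. Since $B\le(T-1)C_A/25$,

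$$\mathbb P\Big(\sum_{k<T}\zeta_k\le B\Big)\le(e/25)^{T-1}\le0.11 .\qquad\square$$

**Lemma C.2.** *With probability at least $0.99$, the real and idealized runs coincide and, if the final state is below $T$, their output satisfies $|\langle e_T,\hat x\rangle|\le W(\hat x)/4$.*

*Proof.* We attach two test vectors to each idealized query $(i,x)$ with $i\in A$.

Let $x^\perp$ be the component of $x$ orthogonal to $e_1,\dots,e_k$. The first test vector is $v=3Tx^\perp/\|x^\perp\|$, or $v=0$ if $x^\perp=0$. It *passes* if $|\langle v,e_j\rangle|\le1$ for all $j>k$. We attach a vector of this kind to the output as well.

For the second, let $y$ be the minimizer defining $f_i^{k'}(x)$, so that $(x-y)/\sigma\in\partial\varphi_i^{k'}(y)$. We can write

$$\varphi_i^{k'}(\cdot)=\chi\Big(\max_{u\in\mathcal U_{k'}}\langle u,\cdot\rangle,\ \cdot\Big),$$

where $\chi$ is jointly convex and nondecreasing in its first argument. By the subdifferential chain rule, there is a maximizer $u$ of $\langle\cdot,y\rangle$ over $\mathcal U_{k'}$ such that $(x-y)/\sigma$ is also a subgradient at $y$ of

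$$\underline\varphi(\cdot):=\chi(\langle u,\cdot\rangle,\cdot).$$

Choose $u$ by a fixed rule from $x$ and the data defining $\varphi_i^{k'}$. It *passes* if $|\langle u,e_j\rangle|\le1$ for all $j>k'$.

Each test vector has norm at most $3T$. When it is formed, each $e_j$ against which it is tested is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. By concentration on the sphere, each inequality fails with probability at most

$$2e^{-d/(36T^2)}\le\frac1{10nd}.$$

There are at most $nT$ test vectors. All of them pass except with probability $T^2/(10d)\le0.01$. Assume that they do.

Then $v\in\mathcal U_T$, so for $j>k$,

$$W(x)\ge3T\gamma\|x^\perp\|=\frac{4\|x^\perp\|}{3T}\ge4|\langle e_j,x\rangle| .\tag{C.2}$$

The same argument proves the claim about the output.

At a query, (C.2) gives $W(x)-L_j(x)\ge\gamma/2=2/(9T^2)$ for $k<j<T$. The function $W-L_j$ is $3$-Lipschitz, and $\|y-x\|\le1/(16T^2)$. Hence $L_j(y)<W(y)$ for these $j$. They include every link of component $i$ that is omitted from $\varphi_i^{k'}$.

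Next, $u\in\mathcal U_T\subseteq\mathcal U_{k'}$. Therefore $W(y)=W_{k'}(y)$, and $\underline\varphi\le\varphi_i$ everywhere. Together with the previous paragraph, this gives

$$\underline\varphi(y)=\varphi_i^{k'}(y)=\varphi_i(y).$$

Hence $(x-y)/\sigma\in\partial\varphi_i(y)$, so $y$ is also the minimizer defining $f_i(x)$. Thus $f_i$ and $f_i^{k'}$ have the same value and gradient at $x$. By induction over the queries, the two runs coincide. □

### C.3 The Error of the Output

Suppose $|\langle e_T,\hat x\rangle|\le W(\hat x)/4$. We use $\max(W,L_j)\ge(W+L_j)/2$, telescope the links, and apply $W\ge\gamma$:

$$\sum_{i\in A}\varphi_i(\hat x)\ge-\tfrac12\langle e_T,\hat x\rangle+(T-1)\big(|A|-\tfrac12\big)W(\hat x)\ge(T-1)|A|\gamma-\frac{T\gamma}2 .$$

At $x^\circ=\frac1T\sum_je_j\in\mathbb B$, we have $W(x^\circ)=\gamma$ and $L_j(x^\circ)=0$. So

$$\sum_{i\in A}\varphi_i(x^\circ)=(T-1)|A|\gamma-\frac1{2T}.$$

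By (C.1) and $d\ge36T^2$,

$$f(\hat x)-f(x^\circ)\ge\frac1{2nT}\Big(\frac1{2T}-\frac2{9T}-\frac1{16T}\Big)\ge\frac1{10nT^2}>\frac1{nd}>\epsilon .$$

By Lemmas C.1 and C.2, the algorithm succeeds on the random instance with probability at most $0.1+0.11+0.01<2/3$. This is a contradiction. Some instance therefore has expected cost above $TC/1000$, which proves the theorem. □

## D PROOFS FOR RESULTS IN SECTION 5

*Proof of Corollary 5.1.* Apply Theorem 4.1 to the components $\frac12(f_i+\operatorname{dist}(\cdot,\mathcal X))$ with accuracy $\epsilon/2$, and project the output onto $\mathcal X$. This solves $\min_{\mathcal X}f$, because $f(\Pi_{\mathcal X}x)\le f(x)+\operatorname{dist}(x,\mathcal X)$, with equality on $\mathcal X$.

For the maximum, subtract a common constant so that $\max_if_i(0)=0$. Then $\max_if_i$ takes values in $[-1,1]$ on $\mathbb B$. On $\mathcal X\times[-1,1]$, consider the convex components

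$$s/n+\max(0,f_i(x)-s).$$

Their sum is at least $\max_if_i(x)$, with equality at $s=\max_if_i(x)$. After rescaling by absolute constants, the first part applies in dimension $d+1$ with accuracy of order $\epsilon/n$. This changes $\lambda$ by at most a constant factor. □

*Proof of Corollary 5.2.* The Lovász extension of $G_i$ is convex and $2U\sqrt d$-Lipschitz on $\mathbb R^d$. Its value and a subgradient take $d$ evaluations of $G_i$. The minimum of the summed extension over $[0,1]^d$ equals the minimum of $\sum_iG_i$.

After rescaling, Corollary 5.1 finds a $1/2$-minimizer $\hat x$ of the summed extension, with $\lambda=O(\log(2ndU))$. The value at $\hat x$ is an average of the values of $\sum_iG_i$ on at most $d+1$ level sets of $\hat x$. By integrality, the best of these sets is an exact minimizer. Finding it takes $O(nd)$ further evaluations. □
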